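# Projection Robust Unbalanced Optimal Transport Concentrates for All Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection robust unbalanced optimal transport (PRUOT) was proposed, on numerical evidence, as a remedy for the curse of dimensionality. We prove that it is one. Our main result is that the square root of the empirical unbalanced transport cost is sub-Gaussian with variance proxy $O(1/n)$ for every distribution on every complete separable metric space. For the 2-Wasserstein distance, this property is equivalent to Talagrand's transport inequality and fails already for two atoms. We deduce that searching over all $k$-dimensional projections of $\mathbb{R}^d$ adds only $O(\sqrt{kd\log n/n})$ to the error of the worst fixed projection, with no assumption on the data. Under a directional moment bound of any order $q>0$, we then show that the minimax rate for estimating a distribution in PRUOT cost is

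$$n^{-\min\left\{\frac{4}{k+4},\,\frac{2}{k},\,\frac{q}{q+k}\right\}}+\frac{d}{n}\log\frac{en}{d},$$

apart from critical values of $(k,q)$, where a logarithmic gap remains. The empirical measure attains this rate.

## 1 Introduction

Estimating an optimal transport (OT) distance can require a number of samples that is exponential in the dimension (Dudley, 1969; Fournier and Guillin, 2015). The projection robust Wasserstein (PRW) distance (Paty and Cuturi, 2019; Niles-Weed and Rigollet, 2019) avoids this by comparing two measures on their most discriminating $k$-dimensional projection. Its guarantees depend on the distribution. Niles-Weed and Rigollet (2019) assume a transport inequality, and Lin et al. (2021) assume a Bernstein or Poincaré condition. The sharp bounds of Bartl and Mendelson (2025) and Boedihardjo (2024) for $k=1$ need moment or support conditions.

Unbalanced optimal transport (UOT) replaces the marginal constraints by Kullback–Leibler (KL) penalties (Liero et al., 2018; Chizat et al., 2018). Anonymous (n.d.) combined the two ideas in the PRUOT model, gave Riemannian algorithms for it, and reported experiments suggesting that it escapes the curse of dimensionality. That paper proves no statistical bound. Importing the bounds for PRW would be unsatisfactory, because UOT is meant for data with outliers, where their assumptions are least plausible.

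Existing theory for UOT does not settle the question. For the square root of the quadratic KL-penalized cost on $[0,1]^d$, Struleva et al. (2025) obtain the Wasserstein rate $n^{-1/4}+n^{-1/d}$, with a logarithm at $d=4$. Vacher and Vialard (2022) and Ponnoprat et al. (2026) estimate potentials and maps under regularity conditions. Andrade et al. (2026) study entropic UOT on compact spaces. Bonet et al. (2023) average over projections instead of maximizing over them.

We show that the KL penalty does the work that distributional assumptions do in the balanced theory. Our contributions are the following.

- We prove that the empirical UOT distance is sub-Gaussian at scale $n^{-1/2}$ for all distributions, with an absolute constant. The proof also covers the Hellinger–Kantorovich distance.
- We prove that the empirical PRUOT distance concentrates simultaneously at all projections, at scale $\sqrt{kd\log n/n}$, again for all distributions. The result extends to nonlinear feature maps.
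- We determine the minimax rate jointly in $n$ and $d$ under arbitrarily heavy polynomial tails. Without projection and for $d\le3$, this improves the rate $n^{-1/4}$ above to the optimal $n^{-2/(d+4)}$.

Section 2 recalls the balanced theory and the tools we use. Section 3 sets up the statistical model. Section 4 states the theorems, Section 5 gives their consequences, and Section 6 concludes. The proofs are in Section 7.

## 2 Projection Robust Optimal Transport

We write $|\mu|$ for the mass of a measure and $\mu(g)=\int g\,d\mu$. The Stiefel manifold is $\mathcal{M}=\{U\in\mathbb{R}^{d\times k}:U^\top U=I_k\}$, and $\mu^U$ is the image of $\mu$ under $x\mapsto U^\top x$.

### 2.1 Sample Complexity of Projection Robust OT

**Definition 2.1** *A random variable $Z$ is $v$-sub-Gaussian if $\mathbb{E}e^{s(Z-\mathbb{E}Z)}\le e^{vs^2/2}$ for all $s\in\mathbb{R}$.*

The PRW distance is $\max_{U\in\mathcal{M}}\mathcal{W}_2(\mu^U,\nu^U)$. Niles-Weed and Rigollet (2019) analyze it by combining concentration for each fixed $U$ with a net of $\mathcal{M}$. Their Theorem 6, which is close to a theorem of Gozlan (2009), shows what the first step requires. For the empirical measure $\mu_n$, the variable $\mathcal{W}_2(\mu_n,\mu)$ is $(v/n)$-sub-Gaussian for all $n$ if and only if

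$$\mathcal{W}_2^2(\nu,\mu)\le 2v\,\mathbf{KL}(\nu\|\mu)\quad\text{for all probability measures }\nu. \tag{1}$$

Inequality (1) forces Gaussian tails and a connected support. For $\mu=(\delta_0+\delta_1)/2$, the fluctuations of $\mathcal{W}_2(\mu_n,\mu)$ are of order $n^{-1/4}$. Universal transport inequalities for point processes are known for weak costs of Marton type, but their quadratic counterparts again assume Talagrand's inequality (Gozlan et al., 2020).

### 2.2 Basics of Concentration and Empirical Processes

We use the following standard results. Here $P_n$ is the empirical measure of $n$ independent draws from $P$.

**(F1)** (Boucheron et al., 2013, Theorem 6.6.) Let $Z$ be a bounded function of independent variables $X_1,\dots,X_n$, and let $Z_i$ be a bounded function of $(X_j)_{j\ne i}$. With $\phi(u)=e^u-u-1$, for all real $s$,

$$s\,\mathbb{E}[Ze^{sZ}]-\mathbb{E}[e^{sZ}]\log\mathbb{E}[e^{sZ}]\le\sum_i\mathbb{E}\big[e^{sZ}\phi(-s(Z-Z_i))\big].$$

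**(F2)** (Boucheron et al., 2013, Chapter 2.) If $\mathbb{P}(|Z-z|>\sqrt{vt})\le2e^{-t}$ for some $z$ and all $t\ge1$, then $Z$ is $Cv$-sub-Gaussian. If $Z_1,\dots,Z_M$ are $v$-sub-Gaussian, then $\mathbb{E}\max_j(Z_j-\mathbb{E}Z_j)^2\le Cv\log(2M)$.

**(F3)** A class of sets of VC dimension at most $V$ has at most $(m+1)^V$ traces on $m$ points. Any $m\ge p$ polynomials of degree at most two in $p$ variables have at most $(16em/p)^p$ sign patterns (Goldberg and Jerrum, 1995). For half-spaces $H\subset\mathbb{R}^d$ and $n\ge d$, the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) gives

$$\mathbb{E}\sup_H\,(P_n(H)-2P(H))_+\le C\,\frac dn\log\frac{en}{d}.$$

**(F4)** Let $N(r)$ denote covering numbers in the supremum norm. A uniformly bounded, uniformly Lipschitz class of convex functions on $[0,1]^k$ has $\log N(r)\le Cr^{-k/2}$ for $r\le1$ (Bronshtein, 1976). For a class of functions bounded by $\delta$ and any $0\le u\le\delta$, Dudley's bound (von Luxburg and Bousquet, 2004, Theorem 16) gives

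$$\mathbb{E}\sup_g\,(P_n-P)(g)\le C\Big(u+n^{-1/2}\int_u^\delta\sqrt{\log N(r)}\,dr\Big).$$

**(F5)** (Tsybakov, 2009, Chapter 2.) Suppose $M\ge4$ distributions have pairwise KL divergence at most $(\log M)/(4n)$ and pairwise squared distance at least $s$ in some pseudometric. By Fano's inequality, every estimator based on $n$ samples has mean squared error at least $s/16$ at one of them. Also, for $m\ge8$, the cube $\{\pm1\}^m$ contains at least $2^{m/8}$ vectors that pairwise differ in at least $m/8$ coordinates.

## 3 Projection Robust UOT

Let $(\mathcal{X},\rho)$ be a complete separable metric space and let $\tau>0$. For finite measures $\mu,\nu$, define

$$\mathsf{D}^2(\mu,\nu):=\inf_{\pi\ge0}\ \int\rho^2\,d\pi+\tau\mathbf{KL}(\pi_1\|\mu)+\tau\mathbf{KL}(\pi_2\|\nu). \tag{2}$$

Here $\pi_1,\pi_2$ are the marginals of $\pi$, and $\mathbf{KL}(f\mu\|\mu)=\mu(f\log f-f+1)$. The divergence is infinite without absolute continuity. The function $\mathsf{D}$ is the Gaussian Hellinger–Kantorovich metric, which metrizes weak convergence (Liero et al., 2018, Section 7). On Euclidean space, put

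$$\mathsf{D}_U(\mu,\nu):=\mathsf{D}(\mu^U,\nu^U),\qquad\mathcal{P}_k(\mu,\nu):=\sup_{U\in\mathcal{M}}\mathsf{D}_U(\mu,\nu). \tag{3}$$

Then $\mathcal{P}_k^2$ is the PRUOT cost of Anonymous (n.d.), and $\mathcal{P}_k$ satisfies the triangle inequality.

Let $\mu$ and $\nu$ have known masses $\alpha,\beta>0$. We observe independent samples $X_i\sim\mu/\alpha$ and $Y_j\sim\nu/\beta$, and form

$$\mu_n:=\frac\alpha n\sum_{i=1}^n\delta_{X_i},\qquad\nu_m:=\frac\beta m\sum_{j=1}^m\delta_{Y_j}.$$

**Definition 3.1** *For $q,\sigma>0$, let $\mathcal{Q}_d(q,\sigma)$ be the set of probability measures $\mu$ on $\mathbb{R}^d$ with $\int|u^\top x|^q\,d\mu(x)\le\sigma^q$ for every unit vector $u$.*

### 3.1 Quantities

Table 1: Quantities used in the theorems.

| Symbol | Definition |
|---|---|
| $\gamma_0$ | $\min\{4/(k+4),\ 2/k\}$ |
| $\gamma$ | $\min\{\gamma_0,\ q/(q+k)\}$ |
| $L$ | $(d/n)\log(en/d)$, for $n\ge d$ |
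| $\varepsilon_n(\mu)$ | $\sup_{U\in\mathcal{M}}\mathbb{E}\,\mathsf{D}_U(\mu_n,\mu)$ |

The quantity $\varepsilon_n(\mu)$ involves only $k$-dimensional problems, because the supremum is outside the expectation. We call $(k,q)$ *critical* if $k=4$ or $q/(q+k)=\gamma_0$.

## 4 Sample Complexity of PRUOT

### 4.1 Concentration of UOT

**Theorem 4.1** *There is an absolute constant $C$ such that, on every complete separable metric space, for all nonzero finite measures $\mu,\nu$ and all $\tau,n,m$:*

*(i) $\mathsf{D}(\mu_n,\nu)$ is $(C\tau\alpha/n)$-sub-Gaussian;*

*(ii) $\mathsf{D}(\mu_n,\nu_m)$ is $C\tau(\alpha/n+\beta/m)$-sub-Gaussian.*

The usual self-bounding argument meets two obstacles. Deleting one sample point can change $n\mathsf{D}^2$ by an unbounded amount, and the sum of the squared changes is not controlled by $n\mathsf{D}^2$.

We handle the first obstacle by allowing mass of $\nu$ to be discarded at a small discount $\lambda$. This bounds each change by $O(1/\lambda)$ at a relative error $\lambda$, which is affordable when $\lambda$ matches the parameter of the Laplace transform. We handle the second by dominating the uncontrolled changes by a Lipschitz function that does not depend on the deleted point.

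**Remark 4.1** *For $\tau=1$, the cost in (2) is $-\log K^2$ with $K=e^{-\rho^2/2}$. The proofs of Theorems 4.1 and 4.2 use only that $K$ is a nonincreasing 1-Lipschitz function of $\rho$, equal to $1$ at $0$, with $0\le K\le e^{-\rho^2/2}$. They therefore apply to $K=\cos(\min\{\rho,\pi/2\})$, which defines the Hellinger–Kantorovich distance.*

### 4.2 Concentration over the Stiefel Manifold

**Theorem 4.2** *There is an absolute constant $C$ such that, for all nonzero finite measures $\mu,\nu$ on $\mathbb{R}^d$ and all $t>0$, with probability at least $1-e^{-t}$,*

$$\sup_{U\in\mathcal{M}}\big|\mathsf{D}_U(\mu_n,\nu_n)-\mathbb{E}\,\mathsf{D}_U(\mu_n,\nu_n)\big|\le C\sqrt{\frac{\tau(\alpha+\beta)\,(kd\log(en)+t)}{n}}. \tag{4}$$

*More generally, replace the projections by a countable family of Borel maps $\varphi_\theta:\mathbb{R}^d\to\mathbb{R}^k$. If the sets $\{(x,y,r):\|\varphi_\theta(x)-\varphi_\theta(y)\|\le r\}$ have VC dimension at most $V$, where $V\ge1$, then (4) holds with $V$ in place of $kd$.*

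Without tail assumptions, no fixed net of $\mathcal{M}$ is fine enough. The proof instead applies Theorem 4.1 to resampling from a finite pool of data. This relies on that theorem being valid for discrete measures. The triangle inequality now gives an oracle inequality with leading constant one.

**Corollary 4.1** *On the event of Theorem 4.2,*

$$\sup_{U\in\mathcal{M}}\big|\mathsf{D}_U(\mu_n,\nu_n)-\mathsf{D}_U(\mu,\nu)\big|\le\varepsilon_n(\mu)+\varepsilon_n(\nu)+C\sqrt{\frac{\tau(\alpha+\beta)\,(kd\log(en)+t)}{n}}.$$

*In particular, the same bound holds for $|\mathcal{P}_k(\mu_n,\nu_n)-\mathcal{P}_k(\mu,\nu)|$.*

### 4.3 Minimax Rates

**Theorem 4.3** *Suppose $(k,q)$ is not critical. There are $c,C>0$ depending only on $k,q,\sigma,\tau$ such that, for all $n\ge d\ge k$,*

$$c\,(n^{-\gamma}+L)\le\inf_{\hat\mu}\sup_{\mu\in\mathcal{Q}_d(q,\sigma)}\mathbb{E}\,\mathcal{P}_k^2(\hat\mu,\mu)\le\sup_{\mu\in\mathcal{Q}_d(q,\sigma)}\mathbb{E}\,\mathcal{P}_k^2(\mu_n,\mu)\le C\,(n^{-\gamma}+L).$$

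*The infimum is over all measure-valued estimators based on $n$ samples. In the critical cases the lower bound still holds, and the upper bound holds with $n^{-\gamma}\log^2(en)$ in place of $n^{-\gamma}$.*

**Remark 4.2** *For fixed $k$, the order of (4) cannot be improved in general, and this includes its logarithm. Take $\nu=\mu$ and $d=\lceil n^s\rceil$ with $1-\gamma<s<1$. By convexity, $\mathbb{E}\mathcal{P}_k^2(\mu_n,\nu_n)\ge\mathbb{E}\mathcal{P}_k^2(\mu_n,\mu)$, which is at least $cd\log n/n$ for some $\mu\in\mathcal{Q}_d(q,\sigma)$. By Lemma 7.6, $\varepsilon_n(\mu)^2$ is of smaller order.*

## 5 Consequences

### 5.1 Overcoming the curse of dimensionality

Taking $k=d\ge5$ and $q\ge4$ in Theorem 4.3 shows that the minimax rate in $\mathsf{D}^2$ is $n^{-2/d}$. So UOT itself does suffer from the curse of dimensionality. For fixed $k$, in contrast, the worst-case PRUOT error tends to zero as soon as $n/d\to\infty$.

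Projection loses nothing in the spiked model of Niles-Weed and Rigollet (2019). Suppose $\mu=\mu'\otimes\zeta$ and $\nu=\nu'\otimes\zeta$, where $\mu',\nu'$ live on a $k$-dimensional subspace and $\zeta$ is any probability measure on its orthogonal complement. Projecting a plan increases no term of (2), so $\mathcal{P}_k\le\mathsf{D}$. Tensoring a plan for $(\mu',\nu')$ with the diagonal coupling of $\zeta$ changes no term. Hence $\mathcal{P}_k(\mu,\nu)=\mathsf{D}(\mu,\nu)$.

The fragmented hypercube used in the experiments of Anonymous (n.d.) has this form with $k=2$, and its directional moments are bounded independently of $d$. For fixed $\tau$ and $n\ge d$, Theorem 4.3 gives

$$\mathbb{E}\big|\mathcal{P}_2(\mu_n,\nu_n)-\mathsf{D}(\mu,\nu)\big|\le C\big(n^{-1/3}+\sqrt L\big).$$

### 5.2 Comparison with balanced transport

The two-atom example shows that the worst-case error of the empirical measure in squared PRW distance is at least of order $n^{-1/2}$. For $k=1$, Bartl and Mendelson (2025) obtain the sharp order $\sqrt{d/n}$ under their moment conditions. For PRUOT with $q>4$, the rates for $k=1,2,3$ are $n^{-4/5}$, $n^{-2/3}$ and $n^{-4/7}$. The ambient dimension contributes only $(d/n)\log(en/d)$.

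### 5.3 Outliers and computed subspaces

Replacing $\epsilon n$ sample points arbitrarily moves $\mu_n$ by at most $\sqrt{2\tau\alpha\epsilon}$ in every $\mathsf{D}_U$, since the unchanged points can be matched to themselves. Our bounds therefore survive such contamination with this additive term. Corollary 4.1 is also uniform in $U$, so it applies to any subspace computed from the data, including the output of a Riemannian algorithm.

## 6 Conclusion

KL-penalized transport has Gaussian concentration for every distribution. As a result, PRUOT has the statistical error of a $k$-dimensional problem plus a parametric term, and the resulting rates are minimax optimal outside the critical cases. Our results concern the objective without entropic regularization. They do not address the computational cost of maximizing it globally.

## References

F. Andrade, G. Peyré, and C. Poon. Sample complexity of unbalanced entropic OT. *arXiv:2606.24987*, 2026.

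Anonymous. Projection robust optimal transport between unbalanced distributions. Manuscript, n.d.

D. Bartl and S. Mendelson. Structure preservation via the Wasserstein distance. *Journal of Functional Analysis*, 288, 2025.

M. T. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. *arXiv:2403.00666*, 2024.

C. Bonet, K. Nadjahi, T. Séjourné, K. Fatras, and N. Courty. Slicing unbalanced optimal transport. *arXiv:2306.07176*, 2023.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17, 1976.

L. Chizat, G. Peyré, B. Schmitzer, and F.-X. Vialard. Unbalanced optimal transport: Dynamic and Kantorovich formulations. *Journal of Functional Analysis*, 274, 2018.

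L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. In *NeurIPS*, 2020.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40, 1969.

N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162, 2015.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

N. Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. *Annals of Probability*, 37, 2009.

N. Gozlan, R. Herry, and G. Peccati. Transport inequalities for random point measures. *arXiv:2002.04923*, 2020.

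M. Liero, A. Mielke, and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Inventiones Mathematicae*, 211, 2018.

T. Lin, Z. Zheng, E. Chen, M. Cuturi, and M. I. Jordan. On projection robust optimal transport: Sample complexity and model misspecification. In *AISTATS*, 2021.

J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *arXiv:1909.07513*, 2019.

F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. In *ICML*, 2019.

D. Ponnoprat, N. Isobe, and M. Imaizumi. Minimax optimal estimation of transport-growth pairs in unbalanced optimal transport. *arXiv:2605.08705*, 2026.

M. Struleva, S. Hundrieser, D. Schuhmacher, and A. Munk. Sharp convergence rates of empirical unbalanced optimal transport for spatio-temporal point processes. *arXiv:2509.04225*, 2025.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

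A. Vacher and F.-X. Vialard. Stability and upper bounds for statistical estimation of unbalanced transport potentials. *arXiv:2203.09143*, 2022.

U. von Luxburg and O. Bousquet. Distance-based classification with Lipschitz functions. *Journal of Machine Learning Research*, 5, 2004.

## 7 Missing Proofs

Dividing (2) by $\tau$ and rescaling the metric, we assume $\tau=1$. Write $F=\mathsf{D}^2$ and $K=e^{-\rho^2/2}$. The functional $F$ is symmetric. It is positively homogeneous and subadditive in the pair $(\mu,\nu)$, because $\mathbf{KL}$ is. For scalars $a,b\ge0$ and Borel maps $S,T$,

$$F(\mu,\nu)\le|\mu|+|\nu|,\qquad F(a\mu,b\mu)\le(\sqrt a-\sqrt b)^2|\mu|,\qquad F(S_\#\mu,T_\#\mu)\le\mu\big(\min\{\rho(S,T)^2,2\}\big). \tag{5}$$

The first bound uses the zero plan, and the second uses the diagonal plan with marginals $\sqrt{ab}\,\mu$. For the third, transport the part of $\mu$ where $\rho(S,T)^2\le2$ and apply the first bound to the rest.

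### 7.1 Concentration of UOT

We start with the standard weak duality inequality.

**Lemma 7.1** *Let $a,b\ge0$ be bounded Borel functions with $a(x)b(y)\ge K(x,y)^2$ for $x$ and $y$ in sets of full $\mu$- and $\nu$-measure. Then $F(\mu,\nu)\ge\mu(1-a)+\nu(1-b)$.*

**Proof:** By adding a constant that later tends to zero, we may assume that $a,b$ are bounded away from zero. Apply $f\log f-f+1\ge f\log a+1-a$ to the first penalty, and its analogue with $b$ to the second. The objective of any plan is then at least $\int\log\big(a(x)b(y)/K^2\big)\,d\pi+\mu(1-a)+\nu(1-b)$. The integral is nonnegative for every plan of finite cost. ■

**Lemma 7.2** *If $g:\mathcal{X}\to[0,1]$ is 1-Lipschitz and $0<\delta\le1$, then*

$$\mu(g^2)\le(1+\delta)\,\nu(g^2)+\frac{10}{\delta}F(\mu,\nu).$$

**Proof:** Put $\kappa=\delta/10$, $a=1-\kappa g^2$ and $b=1+\kappa(1+\delta)g^2$. Then

$$\log a(x)+\log b(y)\ge-\kappa(1+\kappa)g(x)^2+\kappa(1+\delta)(1-\kappa)g(y)^2.$$

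We have $g(x)^2\le(1+\delta/4)g(y)^2+(1+4/\delta)\rho(x,y)^2$. Moreover, $(1+\kappa)(1+\delta/4)\le(1+\delta)(1-\kappa)$ and $\kappa(1+\kappa)(1+4/\delta)\le1$. The displayed expression is therefore at least $-\rho(x,y)^2$, and Lemma 7.1 applies. ■

Fix a finite measure $\nu$. The next definition is a discounted version of the semi-coupling formulation of Chizat et al. (2018).

**Definition 7.1** *Let $\xi=\sum_{i=1}^n\delta_{x_i}$, where repeated points are allowed, and let $0\le\lambda\le1/2$. An allocation is a decomposition $\nu=\nu_0+\dots+\nu_n$ into nonnegative measures. Put $m_i=|\nu_i|$ and, for $i\ge1$,*

$$v_i=\|K(x_i,\cdot)\|_{L^2(\nu_i)},\qquad e_i=1+m_i-2v_i.$$

*Optimizing over allocations, define*

$$W_\lambda(\xi)=\sup\Big\{\lambda m_0+2\sum_{i=1}^nv_i\Big\},\qquad F_\lambda(\xi)=n+|\nu|-W_\lambda(\xi)=\inf\Big\{(1-\lambda)m_0+\sum_{i=1}^ne_i\Big\}.$$

Since $v_i^2\le m_i$, we have

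$$e_i\ge(1-v_i)^2,\qquad e_i\ge(1-\sqrt{m_i})^2,\qquad(1-\lambda)F_0\le F_\lambda\le F_0. \tag{6}$$

**Lemma 7.3** *An optimal allocation exists. For any optimal allocation, let $w_0=\lambda$, let $w_i=K(x_i,\cdot)^2/v_i$ (with $w_i=0$ if $v_i=0$), and let $b=\max_{0\le i\le n}w_i$. Then:*

*(i) $W_\lambda(\xi)=\sum_iv_i+\nu(b)$, and $\lambda v_i\le1$;*

*(ii) $W_\lambda(\xi+\delta_{x_i})-W_\lambda(\xi)\le v_i\le W_\lambda(\xi)-W_\lambda(\xi-\delta_{x_i})\le2v_i$;*

*(iii) for $\lambda=0$, $F(\xi,\nu)=F_0(\xi)=\sum_i(1-v_i)+\nu(1-b)$.*

**Proof:** The vectors of densities $(d\nu_i/d\nu)_i$ form a weak-$*$ compact convex set, on which the objective is continuous. So a maximizer exists.

If $v_i=0$ at a maximizer, then $K(x_i,\cdot)=0$ holds $\nu$-a.e. Otherwise, giving a fraction $\epsilon$ of $\nu$ to index $i$ would gain order $\sqrt\epsilon$ and lose $O(\epsilon)$. Consequently, for every $i\ge1$,

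$$K(x_i,\cdot)^2\le v_i\,b\qquad\nu\text{-a.e.} \tag{7}$$

Differentiating the objective towards another allocation $(\nu_i')$ gives $\sum_{i\ge0}\nu_i'(w_i)\le\sum_{i\ge0}\nu_i(w_i)$. Let $(\nu_i')$ assign each point to an index attaining the maximum $b$. It follows that $w_i=b$ holds $\nu_i$-a.e. for every $i\ge0$. Thus $\nu_0(b)=\lambda m_0$ and $\nu_i(b)=v_i$ for $i\ge1$. This gives the formula in (i). It also gives $v_i\ge\lambda m_i\ge\lambda v_i^2$, which completes (i).

For (ii), consider a configuration with $n_i$ copies of $x_i$. A copy that receives a measure $\nu'$ has a value $v'$ with $v'^2\le v_i\nu'(b)$, by (7). Hence $2v'\le v_i+\nu'(b)$. Since $b\ge\lambda$, summing gives

$$W_\lambda\Big(\sum_in_i\delta_{x_i}\Big)\le\sum_in_iv_i+\nu(b).$$

Changing one multiplicity from $1$ to $2$ or to $0$ proves the first two inequalities. Adding $\nu_i$ to $\nu_0$ proves the third.

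For (iii), the second equality is (i). Lemma 7.1 with $a(x)=\min\{v_i:x_i=x\}$ on the support of $\xi$ gives $F(\xi,\nu)\ge F_0(\xi)$. Conversely, the plan $\pi=\sum_{i\ge1}\delta_{x_i}\otimes(b\nu_i)$ has marginals $\sum_iv_i\delta_{x_i}$ and $b\nu$. On its $i$th piece the cost is $-\log K^2=-\log v_i-\log b$. These terms cancel the logarithmic terms of the two penalties, so the objective is at most $\sum_i(1-v_i)+\nu(1-b)$. ■

Now let $\lambda>0$. For a configuration $\eta$, define

$$\Delta_\eta(z)=W_\lambda(\eta+\delta_z)-W_\lambda(\eta),\qquad g_\eta(x)=\min\Big\{1,\ \inf_{z\in\mathcal{X}}\big[\tfrac14(\Delta_\eta(z)-1)_++\rho(x,z)\big]\Big\}.$$

The function $g_\eta$ is 1-Lipschitz with values in $[0,1]$. It is jointly continuous in $x$ and the points of $\eta$, because $W_\lambda$ is Lipschitz in each point.

**Lemma 7.4** *Every configuration $\eta$ satisfies $\eta(g_\eta^2)\le F_\lambda(\eta)/16$. Moreover, take an optimal allocation for $\xi$, and put $\xi^i=\xi-\delta_{x_i}$ and $d_i=F_\lambda(\xi^i)-F_\lambda(\xi)$. Then*

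$$|d_i|\le2/\lambda,\qquad d_i\le F_\lambda(\xi)+2,\qquad d_i^2\le16e_i+16\,g_{\xi^i}(x_i)^2.$$

**Proof:** Apply Lemma 7.3(ii) to an optimal allocation for $\eta$. At its $j$th point we get $g_\eta\le(v_j-1)_+/4$. Summing the squares and using (6) proves the first claim.

Write $\Delta_i=\Delta_{\xi^i}(x_i)$. Then $d_i=\Delta_i-1$ and $v_i\le\Delta_i\le2v_i\le2/\lambda$. This gives $|d_i|\le2/\lambda$, and also

$$d_i\le2v_i-1\le(v_i-1)^2+2\le F_\lambda(\xi)+2.$$

For the last inequality there are three cases.

- If $\Delta_i\le1$, then $d_i^2\le(1-v_i)^2\le e_i$.
- If $\Delta_i>1$ and $m_i>4$, then $d_i^2\le4v_i^2\le4m_i\le16(\sqrt{m_i}-1)^2\le16e_i$.
- If $\Delta_i>1$ and $m_i\le4$, then $\Delta_i\le4$. Moving $x_i$ to $z$ while keeping the allocation changes $2v_i$ by at most $2\sqrt{m_i}\,\rho(x_i,z)$. Thus $\Delta_{\xi^i}(z)\ge\Delta_i-4\rho(x_i,z)$ for every $z$, and so $g_{\xi^i}(x_i)\ge d_i/4>0$. ■

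**Proof of Theorem 4.1:** Let $X_1,\dots,X_n$ be independent with law $P$, and let $\xi=\sum_i\delta_{X_i}$. We first show that $\sqrt{F(\xi,\nu)}$ is $C$-sub-Gaussian for every $P$ and $\nu$. Put

$$\bar F=\mathbb{E}F(\xi,\nu),\qquad B=\bar F+1,\qquad A=10^4.$$

Fix $0<\lambda\le1/A$, and let $Z=F_\lambda(\xi)$ and $Z_i=F_\lambda(\xi^i)$.

*Step 1: the population mean of $g_\eta^2$.* Fix a deterministic configuration $\eta$. Lemma 7.2 with $\delta=1$, Lemma 7.4 and (6) give

$$\nu(g_\eta^2)\le2\eta(g_\eta^2)+10F_0(\eta)\le\big(20+\tfrac18\big)F_\lambda(\eta).$$

Applying Lemma 7.2 to $(\xi,\nu)$ and taking expectations gives

$$nP(g_\eta^2)\le2\nu(g_\eta^2)+10\bar F\le41F_\lambda(\eta)+10\bar F.$$

This holds for every $\eta$, so we may substitute $\eta=\xi^i$. Since $Z_i\le2Z+2$,

$$nP(g_{\xi^i}^2)\le82(Z+B). \tag{8}$$

*Step 2: the entropy inequality.* Let $|s|\le\lambda/2$, so that $|s(Z-Z_i)|\le1$. The point $X_i$ is independent of $\xi^i$. Hence

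$$\mathbb{E}\big[e^{sZ}g_{\xi^i}(X_i)^2\big]\le e\,\mathbb{E}\big[e^{sZ_i}P(g_{\xi^i}^2)\big]\le e^2\,\mathbb{E}\big[e^{sZ}P(g_{\xi^i}^2)\big].$$

Combine this with Lemma 7.4, the bound $\sum_ie_i\le Z$, and (8). Since $16+16\cdot82\,e^2\le A$, we obtain

$$\sum_i\mathbb{E}\big[e^{sZ}(Z-Z_i)^2\big]\le A\,\mathbb{E}\big[e^{sZ}(Z+B)\big].$$

Let $\psi(s)=\log\mathbb{E}e^{s(Z-\mathbb{E}Z)}$. We have $\phi(u)\le u^2$ on $[-1,1]$ and $\mathbb{E}Z\le B$. Therefore (F1) yields

$$s\psi'(s)-\psi(s)\le As^2(\psi'(s)+2B),\qquad\text{that is,}\qquad\Big(\frac{\psi(s)}{s}\Big)'\le A\psi'(s)+2AB.$$

Integrating between $0$ and $s$ gives $(1-As)\psi(s)\le2ABs^2$ for either sign of $s$. Hence $\psi(\pm\lambda/2)\le AB\lambda^2$. By Markov's inequality, with probability at least $1-2e^{-t}$,

$$|Z-\mathbb{E}Z|\le2AB\lambda+2t/\lambda.$$

*Step 3: removing the discount.* By (6), on the same event,

$$|F(\xi,\nu)-\bar F|\le2\lambda\bar F+2|Z-\mathbb{E}Z|\le(4A+2)B\lambda+4t/\lambda.$$

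For $t\ge1$, choose $\lambda=\min\{1/A,\sqrt{t/B}\}$. The right side is then at most $C(\sqrt{\bar Ft}+t)$. If $\bar F\ge t$, use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$. Otherwise use $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. In both cases,

$$\big|\sqrt{F(\xi,\nu)}-\sqrt{\bar F}\big|\le C\sqrt t.$$

By (F2), $\sqrt{F(\xi,\nu)}$ is $C$-sub-Gaussian.

*Step 4: scaling and two samples.* By homogeneity, $\mathsf{D}(\mu_n,\nu)=\sqrt{\alpha/n}\,\sqrt{F(\xi,n\nu/\alpha)}$. This proves (i). For (ii), let $G=\mathsf{D}(\mu_n,\nu_m)$ and write

$$G-\mathbb{E}G=(G-\mathbb{E}_XG)+\mathbb{E}_X[G-\mathbb{E}_YG].$$

Given the $Y$-sample, the first term is $(C\alpha/n)$-sub-Gaussian by (i). The second term depends only on the $Y$-sample. By Jensen's inequality and (i) with the roles of the measures exchanged, it is $(C\beta/m)$-sub-Gaussian. Multiplying the two Laplace bounds proves (ii). ■

### 7.2 Concentration over the Stiefel Manifold

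**Lemma 7.5** *Let $(x_i,y_i)_{i\le n}$ and $(x_i',y_i')_{i\le n}$ satisfy $|K(x_i,y_j)-K(x_i',y_j')|\le\epsilon$ for all $i,j$. Then the values of $F\big(\frac\alpha n\sum_i\delta_{x_i},\frac\beta n\sum_j\delta_{y_j}\big)$ for the two families differ by at most $\epsilon(\alpha+\beta)$.*

**Proof:** By Lemma 7.3(iii) and homogeneity, this value is

$$\alpha+\beta-\frac{2\alpha}{n}\max\sum_i\Big(\sum_jm_{ij}K(x_i,y_j)^2\Big)^{1/2},$$

where the maximum is over $m_{ij}\ge0$ with $\sum_im_{ij}\le\beta/\alpha$. With $m_i=\sum_jm_{ij}$, the $i$th square root changes by at most $\epsilon\sqrt{m_i}$. Finally, $2\sum_i\sqrt{m_i}\le n+n\beta/\alpha$. ■

**Proof of Theorem 4.2:** By Lemma 7.5 and dominated convergence, both terms on the left of (4) are continuous in $U$. We may therefore restrict to a countable dense subset of $\mathcal{M}$. The condition $\|U^\top(x-y)\|^2\le r^2$ is quadratic in the $kd$ entries of $U$, so (F3) gives VC dimension at most $9kd$. It remains to prove the general statement. By homogeneity assume $\alpha+\beta=1$, so that all the distances below lie in $[0,1]$.

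Extend the two samples to independent pools $X_1,\dots,X_N$ and $Y_1,\dots,Y_N$, with $N=3n^3$. For index vectors $I,J\in\{1,\dots,N\}^n$, put

$$h_\theta(I,J)=\mathsf{D}\Big(\frac\alpha n\sum_{l=1}^n\delta_{\varphi_\theta(X_{I_l})},\ \frac\beta n\sum_{l=1}^n\delta_{\varphi_\theta(Y_{J_l})}\Big).$$

Let $H_\theta$ be the average of $h_\theta(I,J)$ over all $(I,J)$, and let $\Phi(I,J)=\sup_\theta|h_\theta(I,J)-H_\theta|$. The original sample $S$ corresponds to $I_0=(1,\dots,n)$. With $\bar h_\theta=\mathbb{E}h_\theta(I_0,I_0)$, we must bound

$$T=\sup_\theta|h_\theta(I_0,I_0)-\bar h_\theta|.$$

*Step 1: reduction to resampling.* For all but a fraction $3n^2/N=1/n$ of the pairs $(I,J)$, each of the two vectors has distinct entries larger than $n$. Such a pair gives a copy of $S$ that is independent of $S$. Thus $|\mathbb{E}[H_\theta\mid S]-\bar h_\theta|\le1/n$, and

$$T\le\mathbb{E}[\Phi(I_0,I_0)\mid S]+1/n.$$

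The average $H_\theta$ is invariant under permutations of either pool. Hence $\Phi(I,J)$ has the law of $\Phi(I_0,I_0)$ whenever $I$ and $J$ each have distinct entries. This holds for at least half of the pairs. Let $(I^*,J^*)$ be uniform and independent of the pools. For $s>0$, Jensen's inequality gives

$$\mathbb{E}e^{sT}\le2e^{s/n}\,\mathbb{E}e^{s\Phi(I^*,J^*)}. \tag{9}$$

*Step 2: a net adapted to the pools.* Condition on the pools. For $1\le l\le n$, choose $r_l$ so that $K\ge l/n$ exactly when $\rho\le r_l$. Call two parameters equivalent if they agree on all the conditions

$$\|\varphi_\theta(X_i)-\varphi_\theta(Y_j)\|\le r_l,\qquad i,j\le N,\quad l\le n.$$

By (F3), there are at most $M=(nN^2+1)^V$ classes. Within a class, the kernel values differ by at most $1/n$. By Lemma 7.5, both $h_\theta(I,J)$ and $H_\theta$ then vary by at most $n^{-1/2}$ within a class.

Given the pools, $X_{I^*}$ and $Y_{J^*}$ are independent i.i.d. samples from the empirical measures of the pools. So $h_\theta(I^*,J^*)$ has mean $H_\theta$, and it is $(C/n)$-sub-Gaussian by Theorem 4.1(ii). Take one representative of each class and use (9). This gives

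$$\mathbb{E}e^{sT}\le4M\exp\big(3s/\sqrt n+Cs^2/n\big).$$

Since $\log M\le7V\log(en)$, Markov's inequality with $s=\sqrt{n(V\log(en)+t)}$ proves the theorem. ■

### 7.3 Minimax Rates

From now on, constants may depend on $k,q,\sigma$, but not on $n$ or $d$. The next lemma combines three known ideas. These are the entropy of convex potentials (Chizat et al., 2020), localization by the KL penalty, which Vacher and Vialard (2022) used to get fast rates for potentials, and a decomposition into shells (Fournier and Guillin, 2015).

**Lemma 7.6** *If $P\in\mathcal{Q}_k(q,\sigma)$, then $\mathbb{E}F(P_n,P)\le Cn^{-\gamma}$. In the critical cases this holds with an extra factor $\log^2(en)$.*

**Proof:** First suppose that $P$ is any probability measure on $[0,1]^k$. Apply Lemma 7.3 with $\xi=nP_n$, $\nu=nP$ and $\lambda=0$. Every $v_i$ is positive, and

$$b(y)=\max_ie^{-\|X_i-y\|^2}/v_i,\qquad P(b)=W_0(\xi)/(2n).$$

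The equal allocation and the bound $F\ge0$ show that $e^{-k/2}\le P(b)\le1$. On the cube, $b$ varies by a factor of at most $e^k$, so $e^{-2k}\le b\le e^k$. Also, $\log b(y)+\|y\|^2$ is convex and $2\sqrt k$-Lipschitz. By (F4), $h=1-1/b$ belongs to a deterministic, uniformly bounded class $\mathcal{H}$ with $\log N(r)\le Cr^{-k/2}$. Since $v_i\ge1/b(X_i)$, Lemma 7.3(iii) gives

$$F(P_n,P)\le P_n(1-1/b)+P(1-b)=(P_n-P)(h)-P(bh^2)\le(P_n-P)(h)-e^{-2k}P(h^2).$$

Let $h_0$ be the point nearest to $h$ in a minimal $\delta$-net of $\mathcal{H}$. Then $P(h^2)\ge P(h_0^2)/2-\delta^2$. For each fixed net point and a sufficiently small constant $s>0$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives

$$\mathbb{E}\exp\Big(sn\big[(P_n-P)(h_0)-\tfrac12e^{-2k}P(h_0^2)\big]\Big)\le1.$$

The expected maximum of the bracket over the net is therefore at most $C\delta^{-k/2}/n$. Applying (F4) to the differences $h-h_0$ yields

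$$\mathbb{E}F(P_n,P)\le C\Big(\delta^2+\frac{\delta^{-k/2}}{n}+u+\frac1{\sqrt n}\int_u^\delta r^{-k/4}\,dr\Big).$$

For $k\le3$, take $\delta=n^{-2/(k+4)}$ and $u=0$. For $k\ge4$, take $\delta=n^{-1/k}$ and $u=\delta^2$. The result is $Cn^{-\gamma_0}$, with an extra factor $\log(en)$ if $k=4$. That factor carries through the rest of the proof, and we omit it.

For general $P$, partition $\mathbb{R}^k$ into unit cubes $Q$. Let $p_Q=P(Q)$, let $P_Q$ be the conditional law on $Q$, and let $N_Q$ be the number of sample points in $Q$. By the triangle inequality and (5),

$$F(\xi|_Q,np_QP_Q)\le2F(\xi|_Q,N_QP_Q)+2\big(\sqrt{N_Q}-\sqrt{np_Q}\big)^2.$$

Conditioning on $N_Q$ and using concavity, the expectation of the right side is at most $C(np_Q)^{1-\gamma_0}+2$. By (5), the expectation of the left side is also at most $2np_Q$. Subadditivity now gives

$$\mathbb{E}F(P_n,P)\le C\sum_Q\min\{p_Q,\ n^{-\gamma_0}p_Q^{1-\gamma_0}\}.$$

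There are at most $C2^{jk}$ cubes with $2^j\le1+\mathrm{dist}(0,Q)<2^{j+1}$, and their total mass is at most $C2^{-jq}$. By concavity, they contribute at most

$$C\min\big\{2^{-jq},\ n^{-\gamma_0}2^{j(\gamma_0(k+q)-q)}\big\}.$$

Sum the second bound over $2^j\le n^{1/(k+q)}$, and the first over the remaining $j$. The total is at most $C(n^{-\gamma_0}+n^{-q/(k+q)})$, with an extra factor $\log(en)$ if $\gamma_0(k+q)=q$. ■

**Proof of Theorem 4.3, upper bound:** Put $r=(d/n)^{1/2}$ and $\epsilon=r(d/n)^{1/q}$. Take an $\epsilon$-net $\mathcal{N}\subset\mathcal{M}$ for the maximum column norm, with $|\mathcal{N}|\le(3/\epsilon)^{kd}$. Each projection $\mu^{U'}$ belongs to $\mathcal{Q}_k(q,\sigma)$. Theorem 4.1(i), (F2) and Lemma 7.6 give

$$\mathbb{E}\max_{U'\in\mathcal{N}}\mathsf{D}_{U'}^2(\mu_n,\mu)\le C(n^{-\gamma}+L), \tag{10}$$

with the stated logarithmic factor in the critical cases.

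Let $U'\in\mathcal{N}$ approximate $U$, and let $z_1,\dots,z_k$ be the columns of $U-U'$. Then

$$\min\{\|(U-U')^\top x\|^2,2\}\le kr^2+2\sum_{j=1}^k\mathbf{1}\{|z_j^\top x|>r\}.$$

Each set on the right is a union of two half-spaces, and has $\mu$-measure at most $(\sigma\epsilon/r)^q=\sigma^qd/n$. Put $\Gamma=\sup_H(\mu_n(H)-2\mu(H))_+$. By (5),

$$F(\mu_n^U,\mu_n^{U'})+F(\mu^U,\mu^{U'})\le C(d/n+\Gamma).$$

By (F3), $\mathbb{E}\Gamma\le CL$. The triangle inequality and (10) finish the proof. ■

**Proof of Theorem 4.3, lower bound:** We bound the risk from below by each term separately.

*The term $n^{-\gamma}$.* Take an integer $m\ge16$, numbers $h,p\in(0,1]$, and $\epsilon\in(0,1/2]$. Choose $2m$ distinct nonzero points $z_j^\pm$ of the grid $h\mathbb{Z}^k\subset\mathbb{R}^d$, with norms at most $Chm^{1/k}$. For $\omega\in\{\pm1\}^m$, put

$$\mu_\omega=(1-p)\delta_0+\frac p{2m}\sum_{j=1}^m\Big[(1+\epsilon\omega_j)\delta_{z_j^+}+(1-\epsilon\omega_j)\delta_{z_j^-}\Big].$$

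Restrict $\omega$ to the separated set in (F5). The pairwise KL divergences are bounded by the $\chi^2$ divergences, which are at most $8p\epsilon^2$. The measures therefore lie in $\mathcal{Q}_d(q,\sigma)$ and meet the KL condition of (F5), provided that

$$p\,(Chm^{1/k})^q\le\sigma^q\qquad\text{and}\qquad np\epsilon^2\le m/400. \tag{11}$$

For $\omega\ne\omega'$, let $\kappa=\min\{\epsilon,h^2\}/2$. Define $f(0)=0$ and $f(z_j^\pm)=\pm\kappa(\omega_j-\omega_j')/2$. Distinct atoms are at least $h$ apart and $2\kappa\le h^2$. So Lemma 7.1 applies on $\mathbb{R}^k$ with $a=e^{-f}$ and $b=e^f$. It gives

$$\mathcal{P}_k^2(\mu_\omega,\mu_{\omega'})\ge(\mu_\omega-\mu_{\omega'})(f)-(\mu_\omega+\mu_{\omega'})(f^2)\ge\frac m8\cdot\frac{2p}m(\epsilon\kappa-\kappa^2)\ge\frac{p\,\epsilon\min\{\epsilon,h^2\}}{16}.$$

For a sufficiently small constant $c$, each row of Table 2 satisfies (11). By (F5), the minimax risk is at least a constant times each entry of the last column, and hence at least a constant times $n^{-\gamma}$.

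Table 2: Parameters for the lower bound.

| $m$ | $h$ | $p$ | $\epsilon$ | Rate |
|---|---|---|---|---|
| $16\lceil n^{k/(k+4)}\rceil$ | $cn^{-1/(k+4)}$ | $1$ | $cn^{-2/(k+4)}$ | $n^{-4/(k+4)}$ |
| $16n$ | $cn^{-1/k}$ | $1$ | $c$ | $n^{-2/k}$ |
| $16\lceil n^{k/(k+q)}\rceil$ | $1$ | $cn^{-q/(k+q)}$ | $1/2$ | $n^{-q/(k+q)}$ |

*The term $L$.* If $d=1$, then $L\le Cn^{-\gamma}$, so assume $d\ge2$. We hide an oscillation in one direction of a Gaussian, in the spirit of Diakonikolas et al. (2017). For $R\ge1$, let $\mathcal{G}$ be the centered Gaussian measure with covariance $R^2I_d$. For a unit vector $\theta$, put

$$\mu_\theta=(1-p)\delta_0+p\big(1+\tfrac12\sin(\theta^\top x)\big)\mathcal{G}.$$

This is a probability measure because the sine is odd. Its directional $q$th moments are at most $CpR^q$. The $\chi^2$ bound gives $\mathbf{KL}(\mu_\theta\|\mu_{\theta'})\le2p$.

Let $g(x)=(\sin(\theta^\top x))_+$. The number $\mathcal{G}(g^3)$ is a positive continuous function of $R$ alone, with a positive limit as $R\to\infty$. So it is at least an absolute constant $c_0\in(0,1)$. Integrating first over the coordinates orthogonal to $\theta$ gives

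$$\big|\mathcal{G}\big(g^2\sin(\theta'^\top x)\big)\big|\le\exp\big(-R^2(1-(\theta^\top\theta')^2)/2\big). \tag{12}$$

Choose $R_0\ge1$ with $e^{-R_0^2/8}\le c_0/2$, and set $R=4R_0(n/d)^{1/(2q)}$. The unit ball of $\mathbb{R}^{d-1}$ contains $M\ge(R/R_0)^{d-1}\ge4$ points $w$ at mutual distance at least $R_0/R$. Associate to each of them the vector $\theta=(1,w)/\sqrt{1+\|w\|^2}$. Lagrange's identity gives $1-(\theta^\top\theta')^2\ge\|w-w'\|^2/4$. For distinct members of this family, (12) is therefore at most $c_0/2$. Consequently,

$$\mu_\theta(g^2)-\mu_{\theta'}(g^2)\ge c_0p/4.$$

Since $g(0)=0$, we also have $\mu_{\theta'}(g^2)\le p$.

If $\theta$ is a column of $U$, then $g$ is a 1-Lipschitz function of $U^\top x$. Lemma 7.2 with $\delta=c_0/8$ gives

$$\mathcal{P}_k^2(\mu_\theta,\mu_{\theta'})\ge c_0^2\,p/640.$$

Finally, take $p=cL$. We have $\log M\ge c'nL$ for a constant $c'>0$ that depends only on $q$. Also $pR^q\le Cc\,(d/n)^{1/2}\log(en/d)\le C'c$. For small enough $c$, both the moment condition and the KL condition of (F5) hold. The minimax risk is therefore at least a constant times $L$. ■
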